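# MISTAKE RATES OF THEORIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An agent predicts outcomes with the help of a theory stated in a complete and transitive relational language. Pęski showed that, if the language is *tight*, each theory either permits a vanishing frequency of mistakes or forces a frequency of at least some $h>0$, and he identified the theories of the first kind. We determine the optimal frequency of mistakes of every theory in each finite language that is approximated by local sets. In these languages tightness need not be assumed, and the best constant $h$ is exactly half the density of generic sets. For finite languages in general, we show that tightness is necessary for each of Pęski's conclusions, and that it can fail.

## 1. INTRODUCTION

A theory that does not predict perfectly may still be worth knowing. Suppose that a chemist knows only that no three substances react pairwise. She will keep making mistakes however she orders her experiments, but she can make fewer than a colleague who knows nothing. It follows from the results below that she can be wrong a quarter of the time, against his half, and that she cannot do better.

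We study such frequencies in the model of Pęski (n.d.). An agent knows that the world obeys a theory. She meets a sequence of distinct instances and predicts the outcome of each before seeing it. The theory is *informative* if, for a suitable sequence, her worst-case frequency of mistakes tends to zero.

Pęski's main theorem concerns *tight* languages, in which every finite set has a generic subset of relative size at least $\rho>0$. It says that a theory is informative exactly when it substantively restricts the outcomes on some generic set. It also says that all other theories force mistakes with frequency at least $h>0$. His $h$ depends on the number of outcomes, and it is of order $\rho/\log(1/\rho)$ when $\rho$ is small. Tightness is verified there one example at a time.

We improve the theorem in three ways.

(1) We replace the division of theories into two classes by a formula for the optimal frequency of mistakes of each theory. The formula holds in all *regular* languages, whether or not they are tight (Theorem 2).

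(2) We show that every finite language approximated by local sets is both regular and tight. This class contains all of Pęski's tight examples. In each such language the best constant is $h=\rho/2$, for any number of outcomes (Theorem 1).

(3) We prove the converse of the theorem: in a finite language, each of its conclusions implies tightness (Theorem 3). We also exhibit a finite language that is not tight, so the local sets in (2) cannot simply be dropped (Theorem 4).

Sections 2 and 3 recall the model, and Section 4 lists examples. Section 5 contains the results on mistake rates and Section 6 those on tightness. Related work is discussed in Section 7. The longer proofs are in the appendices.

## 2. LANGUAGE

Let $X$ be a countably infinite set of instances, and let $Y\supseteq\{0,1\}$ be a finite set of $q$ outcomes. A *state* is a map $\theta:X\to Y$. A *language* $\mathcal L$ is a set of relations on $X$ that includes equality. It is *finite* if it has finitely many relations.

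A *pattern* is the universal closure of a Boolean combination of statements $R(x_1,\dots,x_k)$, with $R\in\mathcal L$, and $\theta(x)=y$, with $y\in Y$. A *theory* $T$ is a set of patterns. We write $\mathcal M(T)$ for the set of states that satisfy $T$, always assumed nonempty, and $\mathcal M(T;A)$ for the set of their restrictions to $A$. Theory $T$ *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

Two tuples are *analogous*, $\bar x\sim\bar x'$, if their corresponding subtuples, with repetitions allowed, satisfy the same relations. The language is *complete* if, whenever $\bar x\sim\bar x'$ and $x\in X$, some $x'$ satisfies $(\bar x,x)\sim(\bar x',x')$. It is *transitive* if all instances are analogous. **All languages in this paper are complete and transitive.**

A *symmetry* is an automorphism of $(X,\mathcal L)$, and a *copy* of a set or tuple is its image under a symmetry. By the back-and-forth argument, analogous tuples are copies of each other. The set $\mathcal M(T)$ is closed in $Y^X$ and invariant under symmetries.

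In a finite language there are finitely many analogy classes of each length, and each is defined by a quantifier-free formula. A pattern can then forbid any given configuration of outcomes on all copies of a tuple. Hence every nonempty closed invariant set of states has the form $\mathcal M(T)$.

A finite set $U$ is *local* if the restriction of the language to $U$ is complete. Analogous tuples in a local set $U$ are related by an automorphism of $U$, and each such automorphism extends to a symmetry. We call the language *locally complete* if every finite set is contained in a local set.

A finite set $S$ is *generic* if for each $\varepsilon>0$ there is a nonempty finite $A$ such that every $D\subseteq A$ with $|D|\ge\varepsilon|A|$ contains a copy of $S$. Define
$$\rho=\inf_{A}\ \max\left\{\frac{|S|}{|A|}:S\subseteq A\text{ is generic}\right\},$$
where $A$ ranges over nonempty finite sets. The language is *tight* if $\rho>0$.

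It is convenient to describe generic sets in a second way. Call a family of finite sets *large* if it is closed under subsets and copies and, for some $\delta>0$, every finite $A$ contains a member of size at least $\delta|A|$.

**Lemma 1.** *A finite intersection of large families is large. A set is generic if and only if it belongs to every large family.*

*Proof.* For the first claim, pass to subsets one family at a time. If $S$ is generic, each large family has a member that contains a copy of $S$, and so the family contains $S$. If $S$ is not generic, the finite sets that contain no copy of $S$ form a large family. □

## 3. LEARNING

An *instance process* $\bar x$ is an infinite sequence of distinct instances. A *learning rule* $\pi$ maps the past observations and the current instance to a distribution on $Y$. Let $U_t(\pi,\bar x,\theta)$ be the expected fraction of correct predictions in the first $t$ periods. Theory $T$ is *informative* if $\inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)\to1$ for some $\pi$ and $\bar x$.

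**Definition 1.** *The* mistake rate *of $T$ is*
$$v(T)=\inf_{\pi,\bar x}\ \limsup_{t\to\infty}\ \sup_{\theta\in\mathcal M(T)}\bigl(1-U_t(\pi,\bar x,\theta)\bigr).$$

Now let $\bar x$ be a finite tuple of distinct instances, and let $M$ be a nonempty set of $Y$-valued functions whose domain includes these instances. Let $V(M;\bar x)$ be the minimum over learning rules of the maximum over $M$ of the expected number of mistakes along $\bar x$.

The *entropy* of $T$ is $\mathcal E(T)=\inf_A|A|^{-1}\log|\mathcal M(T;A)|$. Logarithms have base 2, $H$ is the binary entropy function, and $\phi(u)=H(u)+u\log(q-1)$. The function $\phi$ is concave and strictly increasing on $[0,1-1/q]$.

The next lemma is a quantitative form of Lemma 3 of Pęski. It is proved in Appendix A.

**Lemma 2.** *The infimum in Definition 1 is attained. Moreover,*
$$v(T)=\inf_{\bar x}\frac{V(\mathcal M(T);\bar x)}{|\bar x|}\qquad\text{and}\qquad v(T)\le\mathcal E(T)\le\phi(v(T)),$$
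*where $\bar x$ ranges over nonempty finite tuples of distinct instances.*

Thus $T$ is informative if and only if $v(T)=0$. Also, $\inf_{\theta\in\mathcal M(T)}U_t\le1-v(T)$ holds in every period, for every rule and process.

## 4. EXAMPLES

The first three examples are Pęski's. They are finite and locally complete: one obtains a local set by taking all instances formed from finitely many customers and movies, goods, or substances.

4.1. **Netflix.** Instances are customer–movie pairs. The relations say that two pairs share a customer, or share a movie.

4.2. **Consumer's choices.** Instances are ordered $d$-tuples of distinct goods. The relations say that entry $i$ of one tuple equals entry $j$ of another.

4.3. **Chemist.** Instances are $d$-element sets of substances. The relations specify the size of the intersection of up to $d+1$ instances, which determines the sizes of all intersections. (Pęski lists pairwise intersections only. The others are needed for completeness, for instance to tell a triangle from a star.)

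4.4. **Netflix with taxonomies.** Suppose that audiences and genres are each classified in a tree. A *meet-tree* is a partial order in which the predecessors of each element form a chain and any two elements have a greatest lower bound $a\wedge a'$. We read $a\wedge a'$ as the narrowest category that covers both. The pairwise meets of $n$ elements, including the elements themselves, form a meet-closed set of size at most $2n$.

There is a countable meet-tree $\mathbb T$ that embeds all finite meet-trees, and in which every isomorphism between finite meet-closed subsets extends to an automorphism (see Kaplan, Rzepecki, and Siniora (2021)). Let $X=\mathbb T\times\mathbb T$. Language $\mathcal L_{\text{tax}}$ has two 4-ary relations on instances $(a_i,b_i)$:
$$a_1\wedge a_2\le a_3\wedge a_4\qquad\text{and}\qquad b_1\wedge b_2\le b_3\wedge b_4 .$$
An analogy between tuples induces, in each coordinate, an isomorphism between the sets of pairwise meets. Hence $\mathcal L_{\text{tax}}$ is complete. It is also finite and transitive.

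Let $F_\wedge$ be the pattern which says that all outcomes are 0 or 1 and that
$$\theta(a,b)=\theta(a',b)=1\Rightarrow\theta(a\wedge a',b)=1,\qquad\theta(a,b)=\theta(a,b')=1\Rightarrow\theta(a,b\wedge b')=1 .$$

## 5. CHARACTERIZATION OF MISTAKE RATES

5.1. **Cells and boxes.** In a finite language, the *cell* of $x$ is the set of all $x'$ such that only finitely many $x''$ satisfy $(x,x'')\sim(x,x')$. Lemma 3 below shows that the cells partition $X$ into finite sets. In the Netflix and chemist languages they are singletons. For the consumer, a cell consists of the $d!$ orderings of one bundle.

A *box* is a set of states $B=\prod_cB_c$, where $c$ ranges over the cells and $\varnothing\ne B_c\subseteq Y^c$. To an agent who knows only that the state lies in a given box, observations in one cell say nothing about another. We write $\bar x_c$ for the subtuple of $\bar x$ that lies in $c$.

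5.2. **Main result.** Following Pęski, say that $T$ has *substantive restrictions* over $S$ if, for every $\sigma:Y\to\{0,1\}$, the set $\{\sigma\circ\tau:\tau\in\mathcal M(T;S)\}$ is a proper subset of $\{0,1\}^S$.

**Theorem 1.** *Suppose that the language is finite and locally complete. Then $\rho>0$, and the following hold.*

(1) *A theory is informative if and only if it has substantive restrictions over some generic set, and if and only if it implies an informative pattern.*

(2) *For every theory $T$,*
$$v(T)=\inf_{\bar x}\ \max_{\text{boxes }B\subseteq\mathcal M(T)}\ \frac1{|\bar x|}\sum_cV(B_c;\bar x_c).\tag{5.1}$$

(3) *If $T$ is not informative, then for every learning rule, instance process, and period,*
$$\inf_{\theta\in\mathcal M(T)}U_t(\pi,\bar x,\theta)\le1-\frac\rho2 .$$
*The constant is optimal: some theory has mistake rate exactly $\rho/2$.*

Part (2) says that all long-run mistakes are accounted for by outcomes that Nature can vary independently, cell by cell. Learning everything else about the state costs nothing in the limit. When cells are singletons, no game is left on the right-hand side:
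$$v(T)=\inf_A\ \max_{B\subseteq\mathcal M(T)}\ \frac1{|A|}\sum_{x\in A}\left(1-\frac1{|B_x|}\right).\tag{5.2}$$

Part (3) needs more than the absence of restrictions on a generic set $S$, because outcomes observed earlier, outside $S$, could reveal those on $S$. The proof uses (5.1) to find a box in which other cells give no such help.

**Corollary 1.**

(1) *In the Netflix language, $v(T)=1-1/k$, where $k$ is the largest size of a set $Z\subseteq Y$ with $Z^X\subseteq\mathcal M(T)$.*

(2) *The smallest positive mistake rate is $1/(2d^d)$ for the consumer and $d!/(2d^d)$ for the chemist.*

(3) *For the chemist with $d=q=2$, the mistake rates of theories are exactly the numbers $\frac12(1-\frac1r)$, for $r=1,2,\dots,\infty$.*

For comparison, Pęski's constant solves $\rho=h(\log q+2-\log h)$. With two outcomes it is about $0.18$ for Netflix, where the optimal value is $1/2$. For choices from pairs it is $1/32$, where the optimal value is $1/8$. The ratio of the two constants is unbounded as $d$ grows. Theorem 1 and Corollary 1 are proved in Appendix D.

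5.3. **Regular languages.** Formula (5.1) holds more widely. Call a random vector $(g_1,\dots,g_k)$ *$\eta$-spread* if each $g_i$ is uniform on a finite set $W_i$, the sets $W_i$ have a common size $N$, and
$$\mathbb P(g_j=e'\mid g_i=e)\le\eta\quad\text{for all }i\ne j,\ e\in W_i,\ e'\in W_j .$$

**Definition 2.** *A language is* regular *if $X$ has a partition into finite cells, preserved by all symmetries, with the following property. For any $k\ge2$ distinct cells $c_1,\dots,c_k$ and any $\eta>0$, there is a random symmetry $g$ such that $(g|_{c_1},\dots,g|_{c_k})$ is $\eta$-spread.*

By transitivity, all cells have the same size, which we denote by $m$. Boxes are defined as before.

**Lemma 3.** *A finite, locally complete language is regular, with the cells of Section 5.1. A language is also regular, with singleton cells, if the pointwise stabilizer of each finite set has only infinite orbits outside that set.*

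The second case covers the rational order and the random graph. It also covers languages that are not tight, such as $\mathbb Z\times\mathbb N$ with one relation for each difference of first coordinates.

**Theorem 2.** *In a regular language, (5.1) holds for every theory, and $v(T)>0$ implies $v(T)\ge\rho/2$.*

Both results are proved in Appendix B.

## 6. TIGHTNESS OF LANGUAGES

6.1. **Necessity.** In any language, substantive restrictions over a generic set make a theory informative (Pęski, Lemma 4). The remaining conclusions of his Theorem 1 and Corollary 1 each characterize tightness.

**Theorem 3.** *For a finite language, the following are equivalent.*

(1) *The language is tight.*

(2) *Every informative theory has substantive restrictions over some generic set.*

(3) *Every informative theory implies an informative pattern.*

(4) *The positive mistake rates are bounded away from zero.*

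The implications from (1) are Pęski's. Appendix A proves the converses and repeats his short argument, which gives the bound $\phi^{-1}(\rho)$ in (4) for every tight language. We do not know whether $\rho/2$ remains a valid bound in tight languages that are not regular.

6.2. **Languages definable from an order.** A language is *interpretable in $(\mathbb Q,<)$* if $X$ can be identified with a quotient of a subset of some $\mathbb Q^r$ so that the subset, the equivalence relation, and all relations of the language are first-order definable from $<$ without parameters.

**Lemma 4.** *Every language interpretable in $(\mathbb Q,<)$ is tight. In particular, every finite, locally complete language is tight.*

The proof is in Appendix C. The second statement uses Lachlan's structure theory, which relies on the classification of finite simple groups. That theory is not needed for Theorems 2–4 or for Corollary 1.

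6.3. **Taxonomies.** Finiteness alone does not give tightness.

**Theorem 4.** *Language $\mathcal L_{\text{tax}}$ is not tight. The pattern $F_\wedge$ is informative, but it has no substantive restrictions over any generic set.*

By Theorem 3, this language has non-informative theories with arbitrarily small mistake rates. It also has an informative theory that implies no informative finite theory. The proof of Theorem 4 is in Appendix E.

## 7. REVIEW OF LITERATURE

The model, the notions of generic and local sets, and the theorem that we improve are due to Pęski (n.d.). Prediction along an order chosen in advance is studied for general concept classes by Ben-David, Kushilevitz, and Mansour (1997). The link between positive entropy and shattered sets of positive density rests on the lemma of Sauer (1972) and Shelah (1972). Kerr and Li (2007) and Li and Rong (2021) develop it for group actions.

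The closest relatives of (5.1) are counting results. Alekseev (1992) and Bollobás and Thomason (1997) show that hereditary graph properties have entropies $1-1/r$, the analogue of Corollary 1(3). Terry (2018) and Falgas-Ravry, O'Connell, and Uzzell (2019) show in much greater generality that entropy is attained on product sets, which they call templates. They use the container theorems of Balogh, Morris, and Samotij (2015) and Saxton and Thomason (2015). Our boxes are templates, and our Lemma 6 is a weak container theorem for which we claim no novelty. What we add is the exact value of the prediction problem and the optimal gap.

For edges of ordered graphs, being generic means having relative Turán density zero. Bradač et al. (2026, Theorem 1.3) characterize the ordered graphs with this property, and their result contains the case $d=2$ of our auxiliary Lemma 8.

Finite complete languages are known in model theory as finitely homogeneous structures. Bodirsky, Hubička, and Konečný (2026) construct one with no precompact Ramsey expansion. Building on it, Carnevale, Feller, Karl, and Pinsker (2027) refute Thomas' conjecture with a product of two trees whose common levels are ordered in two ways. Our construction in Appendix E also reads one collection of bits in two orders. Their obstruction is based on parity and concerns colorings, whereas ours is based on counting and concerns density.

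## REFERENCES

ALEKSEEV, V. E. (1992): "Range of Values of Entropy of Hereditary Classes of Graphs," *Diskretnaya Matematika*, 4(2), 148–157.

BALOGH, J., R. MORRIS, AND W. SAMOTIJ (2015): "Independent Sets in Hypergraphs," *Journal of the AMS*, 28, 669–709.

BEN-DAVID, S., E. KUSHILEVITZ, AND Y. MANSOUR (1997): "Online Learning versus Offline Learning," *Machine Learning*, 29, 45–63.

BODIRSKY, M., B. BODOR, AND P. MARIMON (2025): "Taking Model-Complete Cores," arXiv:2512.21278.

BODIRSKY, M., J. HUBIČKA, AND M. KONEČNÝ (2026): "A Counterexample to the Ramsey Expansion Conjecture," arXiv:2612.28215.

BOLLOBÁS, B., AND A. THOMASON (1997): "Hereditary and Monotone Properties of Graphs," in *The Mathematics of Paul Erdős II*, pp. 70–78. Springer.

BRADAČ, D., L. GISHBOLINER, F. ILLINGWORTH, O. JANZER, A. RANGANATHAN, L. VERSTEEGEN, AND E. WILLIAMS (2026): "Palettes Determine Relative Turán Densities for Ordered Graphs," arXiv:2511.21571.

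CARNEVALE, R., R. FELLER, L. KARL, AND M. PINSKER (2027): "Encodings into Finitely Homogeneous Structures: Thomas' Conjecture," arXiv:2612.46848.

CESA-BIANCHI, N., AND G. LUGOSI (2006): *Prediction, Learning, and Games*. Cambridge University Press.

CHERLIN, G., AND A. H. LACHLAN (1986): "Stable Finitely Homogeneous Structures," *Transactions of the AMS*, 296, 815–850.

ERDŐS, P. (1964): "On Extremal Problems of Graphs and Generalized Graphs," *Israel Journal of Mathematics*, 2, 183–190.

ERDŐS, P., AND A. H. STONE (1946): "On the Structure of Linear Graphs," *Bulletin of the AMS*, 52, 1087–1091.

FALGAS-RAVRY, V., K. O'CONNELL, AND A. UZZELL (2019): "Multicolor Containers, Extremal Entropy, and Counting," *Random Structures and Algorithms*, 54, 676–720.

KAPLAN, I., T. RZEPECKI, AND D. SINIORA (2021): "On the Automorphism Group of the Universal Homogeneous Meet-Tree," *Journal of Symbolic Logic*, 86, 1508–1540.

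KERR, D., AND H. LI (2007): "Independence in Topological and C\*-Dynamics," *Mathematische Annalen*, 338, 869–926.

LACHLAN, A. H. (1986): "Homogeneous Structures," in *Proceedings of the International Congress of Mathematicians*, Berkeley.

LACHLAN, A. H. (1987): "Structures Coordinatized by Indiscernible Sets," *Annals of Pure and Applied Logic*, 34, 245–273.

LI, H., AND Z. RONG (2021): "Combinatorial Independence and Naive Entropy," *Ergodic Theory and Dynamical Systems*, 41, 2136–2147.

NEUMANN, P. M. (1976): "The Structure of Finitary Permutation Groups," *Archiv der Mathematik*, 27, 3–17.

PĘSKI, M. (n.d.): "Learning through Theories," working paper, University of Texas at Austin.

SAUER, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory A*, 13, 145–147.

SAXTON, D., AND A. THOMASON (2015): "Hypergraph Containers," *Inventiones Mathematicae*, 201, 925–992.

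SHELAH, S. (1972): "A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

TERRY, C. (2018): "Structure and Enumeration Theorems for Hereditary Properties in Finite Relational Languages," *Annals of Pure and Applied Logic*, 169, 413–449.

## APPENDIX A. RATES AND ENTROPY

We use two standard bounds, valid for $\varepsilon\le1/2$. An $n$-element set has at most $2^{H(\varepsilon)n}$ subsets of size at most $\varepsilon n$. By the Sauer–Shelah lemma, the same bound holds for any family of subsets that shatters no set of size greater than $\varepsilon n$. (A family *shatters* $S$ if its intersections with $S$ include all subsets of $S$.)

A.1. **Proof of Lemma 2.** Let $v^*=\inf_{\bar x}V(\mathcal M(T);\bar x)/|\bar x|$. Applying this definition to the initial segments of a process gives $v(T)\ge v^*$.

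For the converse, choose tuples $\bar a_j$ whose ratios are at most $v^*+1/j$. Since the symmetries act transitively on an infinite set, every finite set has a copy disjoint from any given finite set (Neumann (1976)). Concatenate pairwise disjoint copies of these tuples, using $j|\bar a_{j+1}|$ copies of $\bar a_j$ for $j=1,2,\dots$. On each copy use a rule that is optimal for it. The mistake frequency on completed copies has upper limit at most $v^*$, uniformly in the state. The unfinished copy is a vanishing fraction of the history. Hence this process and rule attain $v^*$.

Let $\bar x$ enumerate a set $A$ of size $t$, and write $V=V(\mathcal M(T);\bar x)$. Predict by plurality among the members of $\mathcal M(T;A)$ that fit the past. Each mistake at least halves their number, so $V\le\log|\mathcal M(T;A)|$. This gives $v(T)\le\mathcal E(T)$.

Finally, draw a member of $\mathcal M(T;A)$ uniformly, and let $e_s$ be the least probability of a mistake in period $s$. Then $\sum_se_s\le V\le(1-1/q)t$. The chain rule, Fano's inequality, and concavity give
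$$t\,\mathcal E(T)\le\log|\mathcal M(T;A)|\le\sum_s\phi(e_s)\le t\,\phi(V/t).$$
Take the infimum over $\bar x$. □

A.2. **Proof of Theorem 3.** Suppose that $T$ has substantive restrictions over a generic $S$. For $\varepsilon\le1/2$, take $A$ from the definition of a generic set. For each $y$, the sets $\theta^{-1}(y)$ with $\theta\in\mathcal M(T)$ shatter no copy of $S$. So they shatter no subset of $A$ of size at least $\varepsilon|A|$. It follows that $\mathcal E(T)\le qH(\varepsilon)$ for all such $\varepsilon$, and $T$ is informative.

If instead $T$ has substantive restrictions over no generic set, then $|\mathcal M(T;A)|\ge2^{\rho|A|}$ for all $A$. By Lemma 2, $v(T)\ge\phi^{-1}(\rho)$. Thus (1) implies (2) and (4).

To see that (2) implies (3), take the pattern which says that every copy of $S$ carries one of the configurations in $\mathcal M(T;S)$. It is implied by $T$ and has substantive restrictions over $S$.

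Now suppose that $\rho=0$. We show that (3) and (4) fail. Let $T_k$ say that all outcomes are 0 or 1 and that every set of at most $k$ instances with outcome 1 is generic. Let $T_\infty=\bigcup_kT_k$.

Up to copies, there are finitely many non-generic sets of size at most $k$. By Lemma 1, the finite sets that contain none of them form a large family. The indicators of all subsets of such a set satisfy $T_k$. Hence $\mathcal E(T_k)>0$ and $v(T_k)>0$.

For each $\varepsilon\in(0,1/2]$, some $A$ has no generic subset larger than $\varepsilon|A|$. If $k\ge|A|$, then $\mathcal M(T_k;A)$ consists of indicators of generic sets, so $v(T_k)\le H(\varepsilon)$. Therefore $v(T_k)\to0$, which refutes (4). It also follows that $T_\infty$ is informative.

Let $F$ be a pattern with $k$ variables that is implied by $T_\infty$. Take $\theta\in\mathcal M(T_k)$ and any $k$ instances. Setting $\theta$ to 0 elsewhere gives a state in $\mathcal M(T_\infty)$, so $F$ holds for $\theta$ at these instances. Thus $T_k$ implies $F$, and $F$ is not informative. This refutes (3). □

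## APPENDIX B. REGULAR LANGUAGES

B.1. **Proof of Lemma 3.** Let the language be finite, and let $G_x$ be the group of symmetries that fix $x$. The cell $[x]$ is the union of the finite orbits of $G_x$. It is finite because $G_x$ has finitely many orbits. Since $g[x]=[gx]$, all cells have the same size.

If $x'\in[x]$, then $G_x\cap G_{x'}$ has finite index in $G_x$. So $[x']\subseteq[x]$, and the two are equal. Thus the cells partition $X$. The pointwise stabilizer of $[x]$ also has finite index in $G_x$, so its orbits outside $[x]$ are infinite.

Given $c_1,\dots,c_k$ and $\eta$, fix $x_j\in c_j$. Choose a local set $U$ that contains these cells and, for all $i\ne j$, at least $1/\eta$ images of $x_j$ under the pointwise stabilizer of $c_i$. The automorphisms of $U$ act transitively on $U$ and extend to symmetries. Hence $U$ is a union of cells, which they permute transitively.

Let $g$ extend a uniformly random automorphism of $U$. Each $g|_{c_i}$ is uniform on its range. The ranges have the same size, because the pointwise stabilizers of the $c_i$ in the automorphism group of $U$ are conjugate. Given $g|_{c_i}$, the instance $g(x_j)$ is uniform on a set of size at least $1/\eta$. So the vector is $\eta$-spread.

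For the second statement, start from distinct $x_1,\dots,x_k$ and take $N\ge1/\eta$. For $i=1,\dots,k$ in turn, replace $x_i$ by a set $W_i$ of $N$ images of $x_i$ under symmetries that fix $W_1,\dots,W_{i-1}$ and $x_{i+1},\dots,x_k$ pointwise. Every tuple in $W_1\times\dots\times W_k$ is a copy of $(x_1,\dots,x_k)$. Choose one uniformly. □

B.2. **Containers.** The first lemma is a standard approximation by random sampling. Norms on $W_i$ refer to the uniform distribution.

**Lemma 5.** *For each $k\ge2$ and $\alpha,\delta>0$ there is $\eta>0$ with the following property. For every $\eta$-spread vector and every $i$, there is a set $\Phi_i$ of at most $2^{\delta N}$ nonnegative functions on $W_i$ such that each function*
$$f(e)=\mathbb P(g_j\in D_j\text{ for all }j\ne i\mid g_i=e),\qquad D_j\subseteq W_j,$$
*is within $\alpha$ in $L^1$ of a member of $\Phi_i$.*

*Proof.* Choose $s\in(0,1/6]$ with $kH(3s)\le\delta$. Let $\Phi_i$ consist of the functions
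$$\tilde f(e)=s^{1-k}\,\mathbb P(g_j\in D_j'\text{ for all }j\ne i\mid g_i=e)$$
with $D'_j\subseteq W_j$ and $\sum_j|D_j'|\le3skN$. There are at most $2^{\delta N}$ of them.

Given the sets $D_j$, form $D_j'$ by keeping each element with probability $s$, independently over elements and over $j$. Then $\tilde f(e)$ has mean $f(e)$. It is a weighted sum, over tuples $(e_j)_{j\ne i}$, of random variables bounded by $s^{1-k}$. Two of these variables are independent unless their tuples agree in some coordinate. Two independent draws from the conditional distribution given $g_i=e$ agree in some coordinate $j\ne i$ with probability at most $k\eta$. Hence the variance of $\tilde f(e)$ is at most $s^{2-2k}k\eta$.

For small $\eta$, therefore, $\mathbb E\|f-\tilde f\|_1\le\alpha/3$. By Markov's inequality, each of the events $\|f-\tilde f\|_1>\alpha$ and $\sum_j|D'_j|>3skN$ has probability at most $1/3$. Some realization avoids both. □

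Fix finite sets $Z_1,\dots,Z_k$ and $M\subseteq\prod_iZ_i$. Call maps $\tau_i:W_i\to Z_i$ *admissible* if $(\tau_i(g_i))_i\in M$ almost surely. A *list assignment* $\ell$ gives a set $\ell_i(e)\subseteq Z_i$ for each $i$ and each $e\in W_i$.

**Lemma 6.** *For each $\delta\in(0,1)$ there is $\eta>0$ with the following property. For every $\eta$-spread vector there is a family $\Lambda$ of at most $2^{\delta N}$ list assignments such that, for each admissible $\tau$, some $\ell\in\Lambda$ satisfies*
$$\mathbb P\Bigl((\tau_i(g_i))_i\in\prod_i\ell_i(g_i)\subseteq M\Bigr)\ge1-\delta.\tag{B.1}$$

*Proof.* Let $r=\prod_i|Z_i|$ and $\delta'=\delta/(r(k+1))$. Choose $\alpha_0>0$ so small that the increasing sequence $\alpha_i=2\sqrt{\alpha_{i-1}}$ has $\alpha_k\le\delta'$. Apply Lemma 5 with $\alpha_0$ and $\delta'$. Let $\mathcal C_i$ be the family of sets $\{e:\tilde f(e)\le\sqrt{\alpha_{i-1}}\}$ with $\tilde f\in\Phi_i$. Write $\bar g=(g_1,\dots,g_k)$.

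Suppose that $\mathbb P(\bar g\in A_1\times\dots\times A_k)=0$. We choose $C_i\in\mathcal C_i$ inductively so that
$$\mathbb P(g_i\in A_i\setminus C_i)\le\alpha_i,\qquad\mathbb P(\bar g\in C_1\times\dots\times C_i\times A_{i+1}\times\dots\times A_k)\le\alpha_i .$$
At step $i$, define $f$ from the sets $C_1,\dots,C_{i-1},A_{i+1},\dots,A_k$. Take its approximation $\tilde f\in\Phi_i$, and let $C_i=\{\tilde f\le\sqrt{\alpha_{i-1}}\}$. By induction, $\|1_{A_i}f\|_1\le\alpha_{i-1}$, so $\|1_{A_i}\tilde f\|_1\le2\alpha_{i-1}$. Markov's inequality gives the first bound. The second holds because $\|1_{C_i}f\|_1\le\sqrt{\alpha_{i-1}}+\alpha_0\le\alpha_i$.

Given an admissible $\tau$ and $z\in\prod_iZ_i\setminus M$, apply this construction to $A_i^z=\tau_i^{-1}(z_i)$ to obtain sets $C_i^z$. Define
$$\ell_i(e)=\{\zeta\in Z_i:\ e\in C_i^z\text{ for every }z\notin M\text{ with }z_i=\zeta\}.$$
At most $2^{\delta'Nkr}\le2^{\delta N}$ assignments arise in this way.

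If $\tau_i(g_i)\notin\ell_i(g_i)$, then $g_i\in A_i^z\setminus C_i^z$ for some $z$. If $\prod_i\ell_i(g_i)$ contains some $z\notin M$, then $\bar g\in\prod_iC_i^z$. These events have total probability at most $r(k+1)\delta'=\delta$. □

B.3. **The learning rule.** We use the following bound on exponentially weighted averaging (Cesa-Bianchi and Lugosi (2006, Theorem 2.2)). Given $K$ learning rules and a horizon $t$, there is a rule whose expected number of mistakes, on every sequence of outcomes, exceeds that of the best given rule by at most $\sqrt{(t/2)\ln K}$.

**Lemma 7.** *Let the language be regular, and let $c_1,\dots,c_k$ be distinct cells, $k\ge2$. Let $\bar a^i$ be a possibly empty tuple of distinct instances in $c_i$, and suppose that $n=\sum_i|\bar a^i|>0$. Then there are nonempty sets $B_i\subseteq Y^{c_i}$ such that*
$$\prod_iB_i\subseteq\mathcal M(T;c_1\cup\dots\cup c_k)\qquad\text{and}\qquad\sum_iV(B_i;\bar a^i)\ge n\,v(T).$$

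*Proof.* Let $Z_i=Y^{c_i}$ and $M=\mathcal M(T;\bigcup_ic_i)$. Let $b$ be the largest value of $\sum_iV(B_i;\bar a^i)$ over nonempty products contained in $M$. We show that $v(T)\le b/n$.

Fix a small $\delta$, and take $\eta\le\delta$ as in Lemma 6. Take $g$ from Definition 2, with $g_i=g|_{c_i}$. Then $N\ge1/\eta\ge1/\delta$. Each $e\in W_i$ is a bijection from $c_i$ onto a cell. For $\theta\in\mathcal M(T)$, the maps $\tau_i(e)=\theta\circ e$ are admissible, by invariance.

Take $\Lambda$ from Lemma 6, and discard the members that satisfy (B.1) for no admissible $\tau$. With the convention $V(\varnothing;\cdot)=0$, each remaining $\ell$ satisfies
$$\frac1N\sum_i\sum_{e\in W_i}V(\ell_i(e);\bar a^i)=\mathbb E\sum_iV(\ell_i(g_i);\bar a^i)\le b+n\delta.\tag{B.2}$$

*Choice of instances.* A cell is the image of $e$ for at most $k\,m!$ pairs $(i,e)$. Put $p=1/(k\,m!)$. Independently for each cell, select at most one of its pairs, each with probability $p$. Let
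$$t=\sum_{(i,e)\text{ selected}}|\bar a^i|,\qquad u_\ell=\sum_{(i,e)\text{ selected}}V(\ell_i(e);\bar a^i).$$
Each is a sum of at most $kN$ independent terms in $[0,m]$. We have $\mathbb Et=pnN$ and, by (B.2), $\mathbb Eu_\ell\le p(b+n\delta)N$.

Let $\gamma=m\sqrt{k\delta}$. By Hoeffding's inequality, a deviation of $\gamma N$ in a given direction has probability at most $\exp(-2\delta N)$. Since $\delta N\ge1$, we have $(|\Lambda|+1)\exp(-2\delta N)<1$. So some selection satisfies
$$t\ge(pn-\gamma)N\qquad\text{and}\qquad u_\ell\le\bigl(p(b+n\delta)+\gamma\bigr)N\quad\text{for all }\ell\in\Lambda .$$
Let $\bar x$ be the concatenation of the tuples $e(\bar a^i)$ over the selected pairs. It consists of $t\le nN$ distinct instances.

*Choice of predictions.* Associate with $\ell$ the rule that, along each block $e(\bar a^i)$, follows an optimal rule for $\ell_i(e)$. If that list is empty, it predicts arbitrarily. Given $\theta\in\mathcal M(T)$, take $\ell$ satisfying (B.1). For each $i$, at most $\delta N$ maps $e\in W_i$ have $\theta\circ e\notin\ell_i(e)$. Hence this rule makes at most $u_\ell+n\delta N$ expected mistakes.

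Averaging the rules over $\Lambda$ with exponential weights adds at most $N\sqrt{n\delta}$. By Lemma 2,
$$v(T)\le\frac{p(b+n\delta)+\gamma+n\delta+\sqrt{n\delta}}{pn-\gamma}.$$
The right-hand side tends to $b/n$ as $\delta\to0$. □

B.4. **Proof of Theorem 2.** Fix $\bar x$ and a box $B\subseteq\mathcal M(T)$. By the minimax theorem, each $B_c$ carries a distribution against which every rule makes at least $V(B_c;\bar x_c)$ expected mistakes along $\bar x_c$. Draw the cells independently from these distributions. Observations from other cells then serve only as randomization, so $V(\mathcal M(T);\bar x)\ge\sum_cV(B_c;\bar x_c)$. By Lemma 2, $v(T)$ is at least the right-hand side of (5.1).

Conversely, fix $\bar x$ and enumerate all cells as $c_1,c_2,\dots$. For each large $k$, apply Lemma 7 with $\bar a^i=\bar x_{c_i}$. Truncating a solution for $k+1$ gives a solution for $k$. By König's lemma, there is an infinite sequence $B_1,B_2,\dots$ whose long initial segments are all solutions. Because $\mathcal M(T)$ is closed, it contains the box $\prod_iB_i$. This box has $\sum_cV(B_c;\bar x_c)\ge v(T)|\bar x|$, which proves (5.1).

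Suppose now that $v(T)>0$. Say that a box is *free at* $x$ if two of its members differ at $x$. Let $\mathcal F$ consist of the finite sets $S$ that have at most one instance in each cell and for which some box in $\mathcal M(T)$ is free at every $x\in S$. This family is closed under subsets and copies.

If $\bar x$ enumerates $A$, some box in $\mathcal M(T)$ has $\sum_cV(B_c;\bar x_c)\ge v(T)|A|$. Each term is at most $m$, and it vanishes unless the box is free at an instance of $A\cap c$. So $A$ contains a member of $\mathcal F$ of size at least $v(T)|A|/m$. Thus $\mathcal F$ is large, and by Lemma 1 it contains every generic set.

Any $\bar x$ contains a generic set $S$ with $|S|\ge\rho|\bar x|$. Take a box that witnesses $S\in\mathcal F$. For each of the $|S|$ cells that meet $S$, two members of $B_c$ differ somewhere on $\bar x_c$. At their first difference, any rule errs with probability at least $1/2$ against one of them. Hence $\sum_cV(B_c;\bar x_c)\ge\rho|\bar x|/2$, and (5.1) gives $v(T)\ge\rho/2$. □

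## APPENDIX C. PROOF OF LEMMA 4

C.1. **Increasing tuples.** Write $[n]=\{1,\dots,n\}$. For $P\subseteq\mathbb Q$, let $P^{(d)}$ be the set of increasing $d$-tuples in $P$. A finite $S\subseteq\mathbb Q^{(d)}$ is *partite* if no rational occurs in two different positions in tuples of $S$.

**Lemma 8.** *Let $d\ge1$, let $S\subseteq\mathbb Q^{(d)}$ be nonempty and partite, and let $\varepsilon\in(0,1]$. There is a nonempty finite $U\subseteq\mathbb Q^{(d)}$ such that every $D\subseteq U$ with $|D|\ge\varepsilon|U|$ contains an image of $S$ under an increasing map.*

*Proof.* For a word $w\in[d]^r$ and a set $P=\{p_1<\dots<p_r\}$, let $S_w(P)$ consist of the increasing tuples $(p_{j_1},\dots,p_{j_d})$ with $w_{j_i}=i$ for all $i$. Our $S$ is contained in some $S_w(P)$, for a word $w$ that uses every letter. We may assume that $S=S_w(P)$.

Call a word $w$ *good* if for each $\varepsilon\in(0,1]$ there are $n\ge r$ and $\delta>0$ with the following property. If a random set $R\subseteq[n]^{(d)}$ contains each tuple with probability at least $\varepsilon$, then $\mathbb P(S_w(P)\subseteq R)\ge\delta$ for some $r$-element set $P\subseteq[n]$.

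*Step 1: every word that uses all letters is good.* The word $12\dots d$ is good. Let $w=w'uw''$ be good, with $u$ nonempty and with constants $n,\delta$ for a given $\varepsilon$. Let $L=\lceil2/\delta\rceil$.

Consider a random $R\subseteq[n']^{(d)}$ as above. Color each $r$-element set $P$ according to whether $\mathbb P(S_w(P)\subseteq R)\ge\delta$. By Ramsey's theorem, if $n'$ is large enough, some set of $\max(n,Lr)$ integers has all its $r$-element subsets of one color. Since $w$ is good, they all satisfy the inequality.

Among these subsets choose $P_1,\dots,P_L$ that agree in the positions of $w'$ and $w''$ and use successive disjoint blocks for $u$. The probabilities of the $L$ events $S_w(P_a)\subseteq R$ sum to at least 2. By Bonferroni's inequality, for some $a<b$,
$$\mathbb P\bigl(S_w(P_a)\cup S_w(P_b)\subseteq R\bigr)\ge L^{-2}.$$
The set $P_a\cup P_b$ spells $w'uuw''$. We use this in two cases.

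- Let $u=i$ be one letter. No tuple for $w'iiw''$ uses both displayed letters, so each lies in $S_w(P_a)\cup S_w(P_b)$. Hence $w'iiw''$ is good.
- Let $u=ij$ with $i<j$. Delete the first and last letters of $ijij$. No tuple for $w'jiw''$ uses both displayed letters, because they are in the wrong order. Hence $w'jiw''$ is good.

The first operation produces all nondecreasing words that use every letter. The second produces all their rearrangements.

*Step 2: weights.* Take $n$ for our $w$ and $\varepsilon$, and let $A=[n]^{(d)}$. Call a subset of $A$ *avoiding* if it contains no $S_w(P)$. No distribution on avoiding sets covers every tuple with probability at least $\varepsilon$. By the minimax theorem, some distribution $\lambda$ on $A$ gives every avoiding set mass less than $\varepsilon$. After a small perturbation, $\lambda(x)=l_x/Q$ with positive integers $l_x$ and $Q$.

*Step 3: removing the weights.* Let $\Gamma=(\mathbb Z/Q\mathbb Z)^A$. Embed $[n]\times\Gamma$ in $\mathbb Q$ so that the order of first coordinates is respected. For $x=(p_1,\dots,p_d)\in A$, let $U_x$ consist of the tuples $((p_1,\gamma_1),\dots,(p_d,\gamma_d))$ such that
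$$\gamma_1(x)+\dots+\gamma_d(x)\in\{1,\dots,l_x\}\pmod Q .$$
Let $U=\bigcup_xU_x$. Then $|U_x|=\lambda(x)|U|$.

Choose $(\gamma_p)_{p\in[n]}$ uniformly, subject to the condition that the lift $\hat x=((p,\gamma_p))_{p\in x}$ of every $x\in A$ lies in $U_x$. The conditions for different $x$ concern different coordinates of $\Gamma$, so they are independent. If $x'\ne x$, the condition for $x'$ involves some $p\notin x$, and so it leaves $(\gamma_p(x'))_{p\in x}$ uniform. Hence $\hat x$ is uniform on $U_x$.

It follows that $\mathbb E\,\lambda\{x:\hat x\in D\}=|D|/|U|\ge\varepsilon$. For some realization, $\{x:\hat x\in D\}$ contains some $S_w(P)$. Its lift is the required image of $S$. □

C.2. **Interpretable languages.** An interpretation makes $J=\operatorname{Aut}(\mathbb Q,<)$ act on $X$ by symmetries, with finitely many orbits. The stabilizer $K$ of an instance contains the pointwise stabilizer $J_F$ of some finite $F\subseteq\mathbb Q$. We recall the standard argument that $K=J_F$ when $F$ has minimal size.

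Let $g\in K$, so that $J_{gF}\subseteq K$. Suppose that there is $a\in F\setminus gF$, and put $F'=F\setminus\{a\}$. The group $J_{F'}$ acts primitively on the interval of $\mathbb Q\setminus F'$ that contains $a$, so $J_F$ is a maximal subgroup of it. Some element of $J_{F'\cup gF}\subseteq K\cap J_{F'}$ moves $a$. Hence $J_{F'}\subseteq K$, contradicting minimality. So $gF=F$, and $g\in J_F$.

The orbits can therefore be identified with $\mathbb Q^{(d_1)},\dots,\mathbb Q^{(d_s)}$. By Lemma 8, the partite subsets of each orbit are generic in $X$. An orbit with $d_j=0$ is a single instance, which is generic.

Let $A\subseteq X$ be finite, and let $A_j$ be its part in orbit $j$. If $d_j\ge1$, label the rationals independently and uniformly by $[d_j]$, and keep the tuples of $A_j$ labeled $1,\dots,d_j$ in order. Some labeling leaves a partite set of size at least $|A_j|d_j^{-d_j}$. Taking the best $j$ gives $\rho\ge1/\sum_jd_j^{d_j}>0$, where $0^0=1$.

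C.3. **Locally complete languages.** We use two known results about a countable structure that is homogeneous in a finite relational language.

(a) It is stable if and only if it is the union of a chain of finite homogeneous substructures (Cherlin and Lachlan (1986); see Lachlan (1986)).

(b) If it is stable, then it is $\omega$-stable and interpretable in $(\mathbb Q,<)$ (Lachlan (1987); see Bodirsky, Bodor, and Marimon (2025, Theorem 5.2)).

Completeness is homogeneity, and local sets are finite homogeneous substructures. A finite, locally complete language therefore satisfies the condition in (a). By (b) and Section C.2, it is tight. □

## APPENDIX D. PROOFS OF THEOREM 1 AND COROLLARY 1

D.1. **Proof of Theorem 1.** Lemma 4 gives $\rho>0$. Part (1) then follows from Theorem 3 and the first paragraph of its proof. Part (2) and the inequality in part (3) follow from Lemma 3, Theorem 2, and Lemma 2. It remains to attain $\rho/2$.

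The finite sets with at most one instance in each cell form a large family, so every generic set is of this kind. Consider the states with the following properties:

- they take values in $\{0,1\}$ and are constant on cells;
- for every finite collection of cells with outcome 1, some choice of one instance from each of them is generic.

These states form a nonempty closed invariant set, which is $\mathcal M(T^*)$ for some theory $T^*$. All binary configurations occur on each generic set. So $\mathcal E(T^*)\ge\rho>0$, and $v(T^*)\ge\rho/2$.

Fix $\varepsilon>0$, and choose $A$ with no generic subset larger than $(\rho+\varepsilon)|A|$. Take a local $U\supseteq A$ that is a union of cells, as in Section B.1. If $S\subseteq U$ is generic and $g$ is a uniformly random automorphism of $U$, then
$$\frac{|S||A|}{|U|}=\mathbb E|gS\cap A|\le(\rho+\varepsilon)|A| .$$
Thus $|S|\le(\rho+\varepsilon)|U|$.

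Let $\bar x$ enumerate $U$, and let $B\subseteq\mathcal M(T^*)$ be a box. For $c\subseteq U$, either $B_c$ is a singleton and $V(B_c;\bar x_c)=0$, or $B_c$ consists of the two constants and $V(B_c;\bar x_c)=1/2$. The cells of the second kind can all have outcome 1 at once, so there are at most $(\rho+\varepsilon)|U|$ of them. By (5.1), $v(T^*)\le(\rho+\varepsilon)/2$. □

D.2. **Proof of Corollary 1.** We use the theorem of Erdős (1964): for fixed $s$ and $\varepsilon>0$ and large $n$, every $d$-uniform hypergraph with $n$ vertices and at least $\varepsilon n^d$ edges contains a complete $d$-partite hypergraph with parts of size $s$. It implies that all finite sets are generic for Netflix. For the consumer and the chemist, it implies that the instances formed by taking the $i$-th item from the $i$-th of $d$ disjoint finite sets form a generic set. These facts are also in Pęski's Section 8.

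(1) Call $Z\subseteq Y$ *excluded* if $Z^X\not\subseteq\mathcal M(T)$. Since $\mathcal M(T)$ is closed, there is one finite $S$ such that $Z^S\not\subseteq\mathcal M(T;S)$ for all excluded $Z$. Choose $A$ such that every subset of relative size at least $\varepsilon$ contains a copy of $S$. For any box in $\mathcal M(T)$ and any excluded $Z$, fewer than $\varepsilon|A|$ instances of $A$ have $B_x=Z$. For small $\varepsilon$ this shows that $k\ge1$, and (5.2) gives $v(T)\le1-1/k+2^q\varepsilon$. A box $Z^X\subseteq\mathcal M(T)$ with $|Z|=k$ gives the matching lower bound.

(2) Label the items independently and uniformly by $[d]$. An ordered tuple is labeled $1,\dots,d$ with probability $d^{-d}$, and an unordered set receives all labels with probability $d!\,d^{-d}$. These numbers are thus lower bounds on $\rho$. The argument also shows that the subsets of the partite sets described above form a large family. By Lemma 1, there are no other generic sets. A generic set on $n$ items therefore has at most $(n/d)^d$ instances. Comparing with all instances on $n$ items and letting $n\to\infty$ gives $\rho=d^{-d}$ and $\rho=d!\,d^{-d}$, respectively. Apply part (3) of Theorem 1.

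(3) Let $\mathcal F$ be the family of finite graphs on all of whose edges some box in $\mathcal M(T)$ is free. By (5.2), $2v(T)$ is the infimum over finite graphs $A$ of the largest fraction of edges of $A$ that form a member of $\mathcal F$.

Let $r\in\{1,2,\dots,\infty\}$ be the supremum of those $j$ for which $\mathcal F$ contains all $j$-colorable graphs. Random coloring gives $2v(T)\ge1-1/r$. If $r$ is finite, the members of $\mathcal F$ all omit some fixed $(r+1)$-colorable subgraph. By the theorem of Erdős and Stone (1946), they have at most $(1-1/r+o(1))\binom n2$ edges on $n$ vertices. Hence $2v(T)=1-1/r$.

Each finite $r$ is realized by the theory that the reacting pairs form an $r$-colorable graph. The empty theory realizes $r=\infty$. □

## APPENDIX E. PROOF OF THEOREM 4

Call $C\subseteq\mathbb T\times\mathbb T$ *closed* if its indicator satisfies $F_\wedge$, and let $\operatorname{cl}(D)$ be the smallest closed set that contains $D$. Call a finite $D$ *independent* if $z\notin\operatorname{cl}(D\setminus\{z\})$ for all $z\in D$.

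The closed sets shatter $D$ if and only if $D$ is independent. Indeed, independence gives $\operatorname{cl}(D')\cap D=D'$ for all $D'\subseteq D$. Conversely, shattering gives, for each $z\in D$, a closed set that contains $D\setminus\{z\}$ but not $z$.

E.1. **Generic sets are independent.** Let $K(D)$ be obtained from $D$ in two stages. First add $(a\wedge a',b)$ for all $(a,b),(a',b)\in D$. Then perform the same operation in the second coordinate. Each stage at most doubles the size, so $|K^j(D)|\le4^j|D|$. The operator $K$ is monotone, it commutes with symmetries, and $\operatorname{cl}(D)=\bigcup_jK^j(D)$.

Fix $j$, and let $\mathcal F_j$ be the family of finite sets $D$ such that $z\notin K^j(D\setminus\{z\})$ for all $z\in D$. It is closed under subsets and copies. We show that it is large.

Given a finite $A$, let $D$ include each element independently with probability $p=4^{-j}/2$. The event $z\in D$ is independent of $D\setminus\{z\}$. So the expected number of $z\in D$ with $z\in K^j(D\setminus\{z\})$ is at most
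$$p\sum_{z\in A}\mathbb P\bigl(z\in K^j(D)\bigr)\le p\,\mathbb E|K^j(D)|\le4^jp^2|A|=\frac p2|A| .$$
Deleting these elements leaves a member of $\mathcal F_j$ of expected size at least $p|A|/2$.

By Lemma 1, a generic set belongs to every $\mathcal F_j$, and so it is independent. In particular, $F_\wedge$ has no substantive restrictions over it.

E.2. **Sets without large independent subsets.**

**Lemma 9.** *For each $n\ge1$ there is a nonempty finite $A_n\subseteq\mathbb T\times\mathbb T$ whose independent subsets have size at most $2|A_n|/(n+1)$.*

*Proof.* Consider the dyadic intervals $I=[l(I),r(I)]\subseteq[0,1]$ of length $2^{-k}$, where $0\le k\le n$. We call $k$ the *depth* of $I$. Let $\mathcal J$ be the set of those with positive depth, and let $N=2^{|\mathcal J|}$. Order $\mathcal J$ in two ways: the first by increasing right endpoint, the second by decreasing left endpoint. In both, break ties by putting longer intervals first.

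For $I$ of any depth and $\omega\in\{0,1\}^{\mathcal J}$, define two binary words:
$$a(I,\omega)=(\omega_J:r(J)<r(I))\ \text{ in the first order},\qquad b(I,\omega)=(\omega_J:l(J)>l(I))\ \text{ in the second}.$$
Binary words of length at most $|\mathcal J|$ form a meet-tree under the prefix order. Embed it in $\mathbb T$, and let $A_n$ be the set of all points $z(I,\omega)=(a(I,\omega),b(I,\omega))$.

*Size.* The lengths of the two words determine $r(I)$ and $l(I)$. The bit $\omega_J$ appears in at least one word exactly when $J\not\supseteq I$. So a point records $I$ and precisely these bits. An interval of depth $k$ is contained in $k$ members of $\mathcal J$, and there are $2^k$ such intervals. Each depth thus contributes $N$ points, and $|A_n|=(n+1)N$.

*Two forests.* Call $z(I,\omega)$ a *left point* or a *right point* if $I$ is the left or right half of an interval of the preceding depth.

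Let $I$ be the left half of $P$. Then $b(P,\omega)=b(I,\omega)$, and $a(I,\omega)$ is a proper prefix of $a(P,\omega)$. The next letter of $a(P,\omega)$ is $\omega_I$, because $I$ is the longest dyadic interval with right endpoint $r(I)$. Moreover, $\omega_I$ is the only bit recorded by $z(P,\omega)$ and not by $z(I,\omega)$.

Declare $z(I,\omega)$ to be the parent of $z(P,\omega)$. This defines the *left forest* on $A_n$. Its roots are the $N$ points of depth $n$. Each left point has exactly two children, one for each value of $\omega_I$, and all other points are leaves.

Suppose that leaves $u$ and $u'$ lie in the subtrees of different children of $z$. Then they have the same second coordinate as $z$, and their first coordinates branch exactly at that of $z$. Hence
$$z\in\operatorname{cl}\{u,u'\}\qquad\text{and}\qquad z<u,\ z<u'\ \text{ in the product order.}\tag{E.1}$$
Exchanging the roles of the two coordinates gives the *right forest*. Its internal nodes are the right points, and it has the same properties.

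*Counting.* Let $D\subseteq A_n$ be independent, and let $C=\operatorname{cl}(D)\cap A_n$. Call a point *split* if, in one of the forests, the subtrees of both its children have a leaf in $C$. By (E.1), split points belong to $C$.

A binary tree with $j\ge1$ leaves in $C$ has exactly $j-1$ such nodes. Let $n_L$ and $n_R$ be the numbers of left and right points in $C$. The left forest has $N$ trees and $|C|-n_L$ leaves in $C$, so at least $|C|-n_L-N$ left points are split. Likewise, at least $|C|-n_R-N$ right points are split. Since $n_L+n_R\le|C|$, all but at most $2N$ points of $C$ are split.

No point $z\in D$ is split. Taking meets only moves down in the product order, so each $u\in\operatorname{cl}(D)$ lies in the closure of $\{x\in D:x\ge u\}$. If $z$ were split, the points $u,u'\in C$ in (E.1) would therefore lie in $\operatorname{cl}(D\setminus\{z\})$. Then so would $z$, contradicting independence. Hence $|D|\le2N=2|A_n|/(n+1)$. □

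E.3. **Conclusion.** Section E.1 and Lemma 9 give $\rho\le2/(n+1)$ for all $n$, so the language is not tight. The closed sets shatter only independent sets. By the Sauer–Shelah lemma applied to $A_n$, we get $\mathcal E(\{F_\wedge\})\le H(2/(n+1))$ for all $n\ge3$. By Lemma 2, $F_\wedge$ is informative. □
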